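# Sharp Limits of Harmonic Lyapunov Inequalities under Variable Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear phase-periodic system with affine frequency dependence is stable for all frequency profiles in an interval if a harmonic Lyapunov inequality holds at the two ends of that interval. This paper determines how far the condition is from being necessary. Suppose that, over a fixed interval, the system decays at a rate at least $\varrho$ times the norm of its coefficients. Consider the largest centered fraction of the interval, measured in reciprocal frequency, on which the inequalities are feasible. In the worst case, as $\varrho\to0$, this fraction is $1$ for one state, of exact order $\varrho^{1/3}$ for two states, and of exact order $\varrho$ for any fixed number of states from three on. The guarantees hold for all bounded measurable coefficients. The matching examples fail on every subinterval above the critical width, even if the Lyapunov matrix depends on the frequency. Homogeneous polynomial Lyapunov functions of fixed degree $m$ can raise the fraction to at most order $\varrho^{1/(m+1)}$ for two states, and cannot change its order for three or more.

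## 1 Introduction

Harmonic models describe a periodic system through the sliding Fourier coefficients of its state [2,3]. Grosso et al. [1] recently extended this description to a time-varying fundamental frequency. For linear phase-periodic systems that are affine in the frequency, they prove that two linear matrix inequalities (LMIs), one at each end of a frequency interval, guarantee stability for every profile in the interval. The harmonic model involves no approximation, but the theorem gives sufficiency only. It leaves open how much of a truly stable interval the LMIs can certify.

Two groups of results on switched systems bear on this question. The first is qualitative. A stable system need not have a quadratic Lyapunov function [4], or a polynomial one of any prescribed degree [5,6]. The second is quantitative. Ellipsoidal and polynomial Lyapunov functions approximate the joint spectral radius within factors that depend on the dimension and degree [7,8]. These bounds keep the uncertainty set fixed, and they certify nothing when the decay is slow.

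Closer to our question is the comparison of stability margins, in which the uncertainty set is shrunk. Megretski [9] raised it for the circle criterion as the order of the plant grows, and Klett et al. [10] study it numerically for switched systems. The matrix cube theorem [11] also shrinks the uncertainty set, but it compares a relaxation with quadratic stability rather than with true stability.

We determine the worst-case order of the certified fraction in every dimension. Let $\varrho$ be the decay rate over the whole interval, divided by the norm of the coefficients. For a fixed interval, a fixed number $n$ of states and $\varrho\to0$, the result is as follows.

| Number of states | Fraction that the LMIs always certify |
|---|---|
| $n=1$ | $1$ |
| $n=2$ | $\Theta(\varrho^{1/3})$ |
| $n\ge3$ | $\Theta(\varrho)$ |

The scalar case is elementary, and a guarantee of order $\varrho$ is what a perturbation argument would suggest. Our contributions are the much larger planar guarantee and the examples showing that neither order can be improved. We know of no earlier cube-root bound of this kind, or of this separation between two and three states. The constants are not optimized.

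Section 2 recalls the LMIs of [1] and defines the certified fraction. Section 3 reduces their feasibility to an inequality for Gaussian averages of norms, and Section 4 proves that inequality in the plane. Section 5 derives the guarantees. Section 6 constructs the examples.

**Notations:** $|\cdot|$ is the Euclidean norm or its induced matrix norm, and $e_j$ are the coordinate vectors. For a norm $V$, the induced norm of a matrix $B$ is $\|B\|_V$. The spectral radius is $\operatorname{spr}$ and the trace norm is $\|\cdot\|_{\rm tr}$. The mean of a $2\pi$-periodic function $f$ is $\langle f\rangle$. The vector $\xi$ is standard Gaussian in $\mathbb R^n$. A form is a homogeneous polynomial.

## 2 Phase-Periodic Systems and Vertex Inequalities

We consider the autonomous systems of [1, Section 6]:

$$\dot x=\big(A_0(\theta)+\omega(t)A_1(\theta)\big)x,\qquad \dot\theta=\omega(t)\in[\omega_{\min},\omega_{\max}].\tag{1}$$

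Here $x\in\mathbb R^n$, $0<\omega_{\min}<\omega_{\max}$, and $A_0,A_1\in L^\infty$ are real and $2\pi$-periodic. Taking the phase $\phi$ as independent variable and setting $u=1/\omega$ gives

$$x'=\big(A_1(\phi)+u(\phi)A_0(\phi)\big)x,\qquad u(\phi)\in U=[u_-,u_+]=[\omega_{\max}^{-1},\omega_{\min}^{-1}].\tag{2}$$

Let $\Phi_u$ be the transition matrix of (2). Let $M$ be the essential supremum of $|A_1(\phi)+uA_0(\phi)|$ over $\phi$ and $u\in U$. We assume $M>0$.

**Definition 1.** The *growth exponent* $\lambda(U)$ is the infimum of the $\lambda$ for which some $C$ satisfies $|\Phi_u(t,\phi)|\le Ce^{\lambda(t-\phi)}$ for all $t\ge\phi$ and all measurable profiles with values in $U$. The system has *relative decay rate* $\varrho>0$ if $\lambda(U)\le-\varrho M$.

Continuous profiles give the same exponent, by density in $L^1$ on bounded intervals. Clearly $|\lambda(U)|\le M$.

The condition of [1, Theorem 7] asks for a Toeplitz operator $\mathcal P\succ0$ such that

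$$\mathcal P\big(\mathcal A_0+\omega(\mathcal A_1-\mathcal N)\big)+(\cdot)^*\prec0$$

at both extreme frequencies. Here $\mathcal A_j$ is the Toeplitz operator with symbol $A_j$, and $\mathcal N$ represents differentiation in the phase. If $P$ is the symbol of $\mathcal P$, the left-hand side has as its symbol $\omega$ times the left-hand side of

$$P'+(A_1+uA_0)^\top P+P(A_1+uA_0)\preceq2\lambda P.\tag{3}$$

We work with this differential form.

**Definition 2.** For a closed interval $J\subset U$, let $\lambda_{\rm LMI}(J)$ be the infimum of the $\lambda$ for which some Lipschitz, $2\pi$-periodic $P\succ0$ satisfies (3) almost everywhere at both endpoints of $J$. The LMIs *certify* $J$ if $\lambda_{\rm LMI}(J)<0$.

**Definition 3.** For $0<c\le1$, let $U_c$ be the interval with the same midpoint as $U$ and $c$ times its length. The *certified fraction* $c_n(\varrho)$ is the supremum of the $c$ such that the LMIs certify $U_c$ for every $n$-state system with relative decay rate $\varrho$ on $U$.

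## 3 Gaussian Averaging of Lyapunov Norms

Set $A=A_1+\frac12(u_++u_-)A_0$ and $B=\frac12(u_+-u_-)A_0$. The vertex matrices of $U_c$ are then $A\pm cB$, and $|A|,|B|\le M$.

We start from a Lyapunov norm, whose construction is classical [12]. This norm may be badly conditioned. The additional fact we need is that the mean size of $B$ in this norm is nevertheless controlled by $M$.

**Proposition 1.** *Let $\lambda(U)<\lambda\le2M$. There is a $2\pi$-periodic family of norms $V_\phi\ge|\cdot|$ such that $F_\phi(x)=V_\phi(x)^2$ is locally Lipschitz in $(\phi,x)$ and*

$$\partial_\phi F+\nabla F\cdot Ax+|\nabla F\cdot Bx|\le2\lambda F\quad\text{a.e.}\tag{4}$$

*Moreover, $\beta(\phi)=\|B(\phi)\|_{V_\phi}$ satisfies $\langle\beta\rangle\le K_nM$, where $K_n$ depends only on $n$.*

The proof is given in the Appendix. To pass from $V_\phi$ to a quadratic form, we use the following averages.

**Definition 4.** For any norm $V$ on $\mathbb R^n$ and any real $n\times n$ matrix $B$, put $F=V^2$ and $G(x)=\nabla F(x)\cdot Bx$, and define

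$$W=\mathbb E F(\xi),\qquad D=\mathbb E|G(\xi)|,\qquad Q=\tfrac12\mathbb E[\nabla F(\xi)\xi^\top],$$

$$\Lambda=\max\big\{\mathbb E[\nabla F(\xi)\cdot BY\xi]:\ Y=Y^\top,\ |Y|\le1\big\}.$$

**Property 1.** *With $\nabla^2F$ the distributional Hessian,*

$$Q=\tfrac12\mathbb E\nabla^2F(\xi)=\tfrac12\mathbb E[F(\xi)(\xi\xi^\top-I)]\succeq0,\tag{5}$$

$$\Lambda=\|QB+B^\top Q\|_{\rm tr}\le2\|B\|_VW.\tag{6}$$

**Proof.** Gaussian integration by parts and the convexity of $F$ give (5). The expectation defining $\Lambda$ equals $\operatorname{tr}[(QB+B^\top Q)Y]$, which gives the equality in (6). The maximum is attained at an orthogonal $Y$, for which $Y\xi$ is standard Gaussian. The inequality now follows from $|\nabla F(x)\cdot z|\le2V(x)V(z)$ and the Cauchy–Schwarz inequality. $\square$

The term $|\nabla F\cdot Bx|$ in (4) supplies the amount $D$, while the LMIs on $U_c$ require the amount $c\Lambda$. The next result makes this precise.

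**Proposition 2.** *Let $0<c\le1$ and $\delta\ge0$. Suppose that every pair $(V,B)$ in dimension $n$ satisfies*

$$c\Lambda\le D+2\delta\|B\|_VW.\tag{7}$$

*Then every $n$-state system satisfies $\lambda_{\rm LMI}(U_c)\le\lambda(U)+K_nM\delta$.*

**Proof.** Take $\lambda$, $F_\phi$ and $\beta$ as in Proposition 1, and fix $\alpha<\lambda_{\rm LMI}(U_c)$. It suffices to show that $\alpha\le\lambda+\delta\langle\beta\rangle$.

*Step 1: a dual solution.* Put $H_\pm=A-\alpha I\pm cB$ and $\mathscr L_\pm P=P'+H_\pm^\top P+PH_\pm$. For a periodic $C^1$ function $P\succeq I$, let

$$e=\max\{0,\lambda_{\max}(\mathscr L_+P),\lambda_{\max}(\mathscr L_-P)\}.$$

Then $\mathscr L_\pm P\preceq eP$. Hence $P\exp\big(-\int_0^\phi(e-\langle e\rangle)\big)$ satisfies (3) on $U_c$ with exponent $\alpha+\langle e\rangle/2$. It follows that $\langle e\rangle\ge2(\lambda_{\rm LMI}(U_c)-\alpha)>0$.

Consequently the pairs $(\mathscr L_+P+N_+,\mathscr L_-P+N_-)$, with such $P$ and integrable $N_\pm\succeq0$, form a convex set at positive $L^1$ distance from zero. The Hahn–Banach theorem gives symmetric periodic $X_\pm\in L^\infty$ such that, on this set,

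$$\sum_\pm\big\langle\operatorname{tr}X_\pm(\mathscr L_\pm P+N_\pm)\big\rangle\ge1.$$

Varying $N_\pm$ shows that $X_\pm\succeq0$, and so $X=X_++X_-$ is nonzero. Taking $P=I+tP_1$ with $P_1\succeq0$ and $t\to\infty$ gives, in the sense of distributions,

$$X'\preceq\sum_\pm(H_\pm X_\pm+X_\pm H_\pm^\top).$$

For small $\varepsilon>0$, convolve $X_\pm$ with a sufficiently narrow nonnegative mollifier and add $\varepsilon I$. Keeping the same names, we obtain smooth periodic $X_\pm\succeq\varepsilon I$ with

$$X'\preceq\sum_\pm(H_\pm X_\pm+X_\pm H_\pm^\top)+E,\qquad\|E\|_{L^1}=O(\varepsilon).\tag{8}$$

As $\varepsilon\to0$, these functions stay bounded and $\langle\operatorname{tr}X\rangle$ stays bounded away from zero.

*Step 2: averaging.* For $X\succ0$, write $x=X^{1/2}\xi$ and $w(\phi,X)=\mathbb EF_\phi(x)$. Then $w\ge\operatorname{tr}X$, and

$$\nabla_Xw=\tfrac12\mathbb E\nabla^2F_\phi(x)=\tfrac12\mathbb E[\nabla F_\phi(x)\xi^\top]X^{-1/2}.$$

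This gradient is positive semidefinite and jointly continuous in $(\phi,X)$. Along $X(\phi)$ it is $O(\varepsilon^{-1/2})$. For almost every $\phi$, Fubini's theorem and dominated convergence give $\partial_\phi w=\mathbb E\,\partial_\phi F_\phi(x)$ for all $X\succ0$. The chain rule therefore applies to $w(\phi,X(\phi))$.

The matrix $Y=X^{-1/2}(X_+-X_-)X^{-1/2}$ is a symmetric contraction. By (8) and then (4),

$$\frac{dw}{d\phi}\le2(\lambda-\alpha)w-\mathbb E|\nabla F_\phi(x)\cdot Bx|+c\,\mathbb E[\nabla F_\phi(x)\cdot BX^{1/2}Y\xi]+O(\varepsilon^{-1/2}|E|).$$

Apply (7) to the pair $(V_\phi\circ X^{1/2},X^{-1/2}BX^{1/2})$, whose induced norm is $\beta$. This gives

$$\frac{dw}{d\phi}\le2(\lambda-\alpha+\delta\beta)w+O(\varepsilon^{-1/2}|E|).$$

Multiply by the periodic weight $\kappa=\exp\big(-2\delta\int_0^\phi(\beta-\langle\beta\rangle)\big)$ and integrate over a period. We obtain

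$$0\le2(\lambda-\alpha+\delta\langle\beta\rangle)\langle\kappa w\rangle+O(\varepsilon^{1/2}).$$

Since $\langle\kappa w\rangle$ stays bounded away from zero, letting $\varepsilon\to0$ completes the proof. $\square$

**Remark 1.** When $F$ is quadratic, comparing $\Lambda$ with $D$ amounts to comparing $\|S\|_{\rm tr}$ with $\mathbb E|\xi^\top S\xi|$ for a symmetric matrix $S$. This is the Gaussian inequality behind the matrix cube theorem of Ben-Tal and Nemirovski [11]. Here a substitute is needed for arbitrary norms.

## 4 A Planar Interpolation Inequality

In this section $n=2$. We may assume that $V$ is smooth away from the origin. Indeed, such norms are dense, and their gradients converge boundedly almost everywhere along an approximating sequence. All the estimates on $W,D,Q,\Lambda$ therefore pass to the limit.

For an even function $H$ that is homogeneous of degree two, write

$$H(\cos\psi,\sin\psi)=\sum_k\widehat H_ke^{2ik\psi},\qquad\Theta_H(z)=\frac1\pi\int_{\mathbb R}\frac{H(1,s)}{(s-z)^4}\,ds\quad(\operatorname{Im}z>0).$$

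Let $S_y=\operatorname{diag}(1,y)$. The substitution $s=y\tan\psi$ gives

$$\mathbb EH(S_y\xi)=\frac{2y^3}\pi\int_{\mathbb R}\frac{H(1,s)}{(s^2+y^2)^2}\,ds,\qquad\widehat{(H\circ S_y)}_2=y^3\Theta_H(iy).\tag{9}$$

In particular, for $y\ge1$,

$$\mathbb E|G(S_y\xi)|\le y^3D,\qquad|\Theta_G(iy)|\le D/2.\tag{10}$$

The function $G\circ S_y$ is the one that Definition 4 associates with the pair $(V\circ S_y,S_y^{-1}BS_y)$.

Convexity gives two bounds on the harmonic $\widehat F_2$.

**Property 2.** *For every norm $V$,*

$$|\widehat F_2|\le\tfrac13Q_{22}\le\tfrac13V(e_2)\big(V(e_1)+V(e_2)\big).\tag{11}$$

*If $B$ is symmetric, then*

$$\operatorname{spr}(B)\,|\widehat F_2|\le\tfrac32D.\tag{12}$$

**Proof.** Let $f(s)=F(1,s)$. Two integrations by parts and (5) give, respectively,

$$\widehat F_2=\frac1{6\pi}\int\frac{f''(s)}{(s-i)^2}\,ds,\qquad Q_{22}=\frac1{2\pi}\int\frac{f''(s)}{1+s^2}\,ds.$$

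Since $f''\ge0$, the first inequality in (11) follows. For the second, use $Q_{22}=\mathbb E[\xi_2V\partial_2V]\le V(e_2)W^{1/2}$ and $W^{1/2}\le V(e_1)+V(e_2)$.

Both sides of (12) are invariant under orthogonal changes of coordinates and under $B\mapsto-B$. We may thus take $B=\operatorname{diag}(b_1,b_2)$ with $b_2\ge|b_1|$.

The function $N(t_1,t_2)=(\mathbb EF(t_1\xi_1,t_2\xi_2))^{1/2}$ is a norm and is even in each variable. On the positive quadrant, $\partial_jN$ is therefore nonnegative, homogeneous of degree zero, and nondecreasing in $t_j$. In particular,

$$\partial_2N(1,2)\ge\partial_2N(1,1),\qquad\partial_1N(1,2)=\partial_1N(\tfrac12,1)\le\partial_1N(1,1).$$

Set

$$\Gamma(t_1,t_2)=b_1t_1\partial_1N+b_2t_2\partial_2N=\frac{\mathbb EG(t_1\xi_1,t_2\xi_2)}{2N(t_1,t_2)}.$$

The quantity $b_2\partial_2N(1,1)$ is at most $\Gamma(1,1)$ if $b_1\ge0$, and at most $\Gamma(1,2)-\Gamma(1,1)$ if $b_1<0$. By (10) and $N(1,2)\ge N(1,1)$, it is at most $9D/(2N(1,1))$ in both cases. Since $N\partial_2N=Q_{22}$ at $(1,1)$, we get $b_2Q_{22}\le9D/2$. Now (11) gives (12). $\square$

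The following theorem is the source of the exponent $1/3$.

**Theorem 1.** *Let $C_0=12000$. For every norm $V$ on $\mathbb R^2$, every real $2\times2$ matrix $B$ and every $R\ge1$,*

$$\Lambda\le C_0RD+32R^{-2}\|B\|_VW.\tag{13}$$

**Proof.** A rotation makes the diagonal entries of $B$ equal. After possibly exchanging the coordinates, replacing $B$ by $-B$ and reflecting one coordinate, we have

$$B=\begin{pmatrix}\tau&b\\a&\tau\end{pmatrix},\qquad\tau\ge0,\quad a\ge|b|.$$

*Step 1: reduction to one harmonic.* By (5), the linear map $F\mapsto x^\top Qx$ reproduces quadratic forms and annihilates the harmonics with $|k|\ge2$. Thus $x^\top Qx$ is the truncation of $F$ to $|k|\le1$.

Let $L=Bx\cdot\nabla$, $E_k=|x|^2e^{2ik\psi}$ and $\sigma=(a+b)/2$. In polar coordinates,

$$LE_k=\big(2\tau+ik(a-b)\big)E_k+i\sigma(k-1)E_{k+1}+i\sigma(k+1)E_{k-1}.$$

Since $G=LF$, the form $L(x^\top Qx)=x^\top(QB+B^\top Q)x$ has coefficients $q_0=\widehat G_0$ and $q_1=\widehat G_1-3i\sigma\widehat F_2$. Its eigenvalues are $q_0\pm2|q_1|$. As $|\widehat G_k|\le D/2$, (6) gives

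$$\Lambda=2\max\{|q_0|,2|q_1|\}\le2D+6T,\qquad T=(a+b)|\Theta_F(i)|.\tag{14}$$

It remains to bound $T$, and we may assume that $a+b>0$.

*Step 2: transport along the imaginary axis.* With $f(s)=F(1,s)$,

$$G(1,s)=2(\tau+bs)f(s)+(a-bs^2)f'(s).$$

Integrate by parts in $\Theta_G$. The boundary terms at $\pm\infty$ are equal and cancel, and we find

$$\Theta_G(z)=(a-bz^2)\Theta_F'(z)+(2\tau-4bz)\Theta_F(z).$$

Put $h(y)=a+by^2$ and $y_*=\sqrt{a/|b|}\in[1,\infty]$. On $[1,y_*)$ we have $0<h(y)\le2\min\{a,h(1)\}$, and $\Psi(y)=h(y)^2\Theta_F(iy)$ satisfies

$$\Psi'(y)=ih(y)\Theta_G(iy)-\frac{2i\tau}{h(y)}\Psi(y).$$

The last term changes only the argument of $\Psi$. Hence (10) gives $|\Psi(1)|\le|\Psi(y)|+h(1)yD$. Dividing by $h(1)$, and using continuity at $y_*$ when it is finite, we obtain

$$T\le2h(y)|\Theta_F(iy)|+yD,\qquad1\le y\le y_*.\tag{15}$$

*Step 3: the case $y_*\le5R$.* Take $y=y_*$ in (15). If $b<0$, then $h(y_*)=0$ and $T\le5RD$.

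If $b>0$, then $h(y_*)=2a$, and $S_{y_*}^{-1}BS_{y_*}$ is symmetric with spectral radius at least $a/y_*$. By (9), (10) and (12), $a|\Theta_F(iy_*)|\le\frac32y_*D$. Thus $T\le7y_*D\le35RD$.

*Step 4: the case $y_*>5R$.* Write $v_j=V(e_j)$. Take $y=R$ in (15) and apply (11) to $V\circ S_R$. This gives

$$T\le RD+\frac{4av_2(v_1+Rv_2)}{3R^2}.\tag{16}$$

Suppose first that $v_1>Rv_2$. Since $\tau\le\operatorname{spr}(B)\le\|B\|_V$, we have $av_2=V(Be_1-\tau e_1)\le2\|B\|_Vv_1$. Also $v_1^2\le W$, by Jensen's inequality in $\xi_2$. Therefore

$$T\le RD+\tfrac{16}3R^{-2}\|B\|_VW.$$

Suppose next that $v_1\le Rv_2$. At a point $(1,s)$ with $3R\le s\le4R$, the triangle inequality and convexity give

$$V\ge sv_2-v_1\ge2Rv_2,\qquad\partial_2V\ge\frac{V-v_1}{s}\ge\frac{v_2}3,\qquad|\partial_1V|\le Rv_2.$$

Since $\tau\ge0$ and $|b|\le a/(25R^2)$,

$$G(1,s)=2V\big(\tau V+a\,\partial_2V+bs\,\partial_1V\big)\ge4Rav_2^2\Big(\frac13-\frac4{25}\Big)\ge\frac23Rav_2^2.$$

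Integrate over this range in (9), where $1+s^2\le17R^2$. We get $D\ge av_2^2/(700R^2)$, and (16) gives $T\le1870RD$.

In every case, (14) yields (13). $\square$

## 5 Guaranteed Frequency Intervals

We can now bound the loss of the vertex LMIs. The bounds do not depend on the harmonic content or the regularity of the coefficients.

**Theorem 2.** *There are constants $C_n$, depending only on $n$, such that every system (1) and every $0<c\le1$ satisfy*

$$\lambda_{\rm LMI}(U_c)\le\lambda(U)+\begin{cases}0,&n=1,\\ C_2Mc^3,&n=2,\\ C_nMc,&n\ge3.\end{cases}\tag{17}$$

**Proof.** For $n=1$, put $g=A+|B|$. Choosing the worse vertex at each phase shows that $\lambda(U)=\langle g\rangle$. The function $P=\exp\big(-2\int_0^\phi(g-\langle g\rangle)\big)$ satisfies (3) on all of $U$ with this exponent.

For any $n$, (6) shows that (7) holds with $\delta=c$.

For $n=2$ and $c\le1/C_0$, take $R=1/(C_0c)$ in Theorem 1. This gives (7) with $\delta=16C_0^2c^3$. If $c>1/C_0$, this value of $\delta$ exceeds $c$, so (7) holds again.

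Proposition 2 now gives the last two lines of (17). $\square$

## 6 Limits of Polynomial Certificates

We now show that the exponents in (17) are optimal. The examples also cover three natural extensions of the LMIs: dependence on the frequency, a bound on its rate of variation, and a higher degree.

**Definition 5.** Let $[u_0-\eta,u_0+\eta]\subset U$. Let $\mathscr U(u_0,\eta)$ be the set of smooth $2\pi$-periodic profiles with $|u-u_0|\le\eta$ and $|u'|\le\eta$. A *certificate of degree $m$* for $\mathscr U(u_0,\eta)$ is a function $p(\phi,u,x)$ such that:

- $p$ is $2\pi$-periodic in $\phi$ and is a positive definite form of degree $m$ in $x$;
- $p(\phi,u(\phi),x(\phi))$ is nonincreasing along every solution of (2) with $u\in\mathscr U(u_0,\eta)$.

No regularity in $(\phi,u)$ is required. If the LMIs certify $[u_0-\eta,u_0+\eta]$, then $x^\top P(\phi)x$ is a certificate of degree two.

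**Theorem 3.** *Fix $U$ and an even integer $m\ge2$. There are $K,\varrho_0>0$ with the following property. For every $n\ge2$ and $0<\varrho\le\varrho_0$, there is an $n$-state system, with $A_1=0$ and $A_0$ piecewise constant, that has relative decay rate $\varrho$ on $U$ and has no certificate of degree $m$ for any $\mathscr U(u_0,\eta)$ with*

$$\eta\ge K\varrho^{1/(m+1)}\quad(n=2),\qquad\qquad\eta\ge K\varrho\quad(n\ge3).$$

The proof occupies the next two subsections. In both, $[0,2\pi)$ is divided into equal consecutive arcs $I_j$ of length at least $\pi/3$, and $A_0$ contains a damping term $-\gamma I$. Over one turn, this term contributes a scalar factor

$$\mu\in[\mu_0,e^{-2\pi\gamma u_-}],\qquad\mu_0=e^{-2\pi\gamma u_+}.$$

Choose smooth functions $\chi_j$, supported in the interior of $I_j$, with $0\le\chi_j\le1$, $|\chi_j'|\le1$ and $\int\chi_j=1/5$. They exist because $(\pi/6)^2>1/5$. The periodic *test profiles*

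$$u=u_0+\sum_ja_j\chi_j,\qquad|a_j|\le\eta,$$

belong to $\mathscr U(u_0,\eta)$ and equal $u_0$ at phase zero. A certificate therefore gives a positive definite form $p=p(0,u_0,\cdot)$ such that

$$p(\Phi_u(2\pi,0)x)\le p(x)\quad\text{for all }x\text{ and all test profiles.}\tag{18}$$

### 6.1 Two states

The obstruction is a curve on which $p$ must be almost constant, although no form is a nonzero constant on it. Non-algebraic extremal curves were used by Mason, Boscain and Chitour [5] to exclude a uniform bound on the degree. We need such a curve in every frequency subinterval, together with a quantitative estimate.

Use three arcs of length $\ell=2\pi/3$, and set

$$A_0=-\gamma I+\begin{cases}-kN&\text{on }I_1,\\-k'e_2e_2^\top&\text{on }I_2,\\kN&\text{on }I_3,\end{cases}\qquad N=\begin{pmatrix}0&1\\-2&3\end{pmatrix},$$

where $k\ell(u_+-u_-)=\log(3/2)$ and $k'\ell u_-=\log9$. The matrix $N$ has eigenvalues $1$ and $2$. With $d=e^t-1$,

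$$e^{tN}=\begin{pmatrix}1-d^2&d(1+d)\\-2d(1+d)&(1+d)(1+2d)\end{pmatrix}.$$

*Stability.* For any profile in $U$, the transition over one turn starting at phase $2\ell$ is $\mu\operatorname{diag}(1,\varepsilon)e^{tN}$, where $0<\varepsilon\le1/9$ and $|t|\le\log(3/2)$. Thus $|d|\le1/2$. For $y=\operatorname{diag}(1,\varepsilon)e^{tN}x$, the Cauchy–Schwarz inequality gives

$$y_1^2\le(1-d^2)x_1^2+(1+d)^2x_2^2,\qquad4y_2^2\le72\varepsilon^2(d^2x_1^2+x_2^2)\le d^2x_1^2+x_2^2.$$

Hence $y_1^2+4y_2^2\le x_1^2+4x_2^2$, and $\lambda(U)\le-\gamma u_-$.

For $\gamma\le1$ we have $M\le M_0$, where $M_0$ depends only on $U$. For small $\varrho$, the choice $\gamma=\varrho M_0/u_-$ therefore gives relative decay rate $\varrho$.

*Absence of certificates.* Suppose that (18) holds. Put $h=k\eta/5$, which is less than $1$, and consider the curve

$$\zeta(t)=e^{(k\ell u_0+t)N}e_1,\qquad|t|\le h.$$

Given $t,t'\in[-h,h]$, choose the test profile with $a_1=5t/k$, $a_2=0$ and $a_3=5t'/k$. Up to the scalar damping, the first arc sends $\zeta(t)$ to $e_1$, the second fixes $e_1$, and the third sends $e_1$ to $\zeta(t')$. Thus $p(\zeta(t))\ge\mu_0^mp(\zeta(t'))$. After normalizing the maximum of $p$ on the curve to $1$,

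$$\mu_0^m\le p(\zeta(t))\le1,\qquad|t|\le h.$$

With $z=e^t$, the curve has the form $zw_1+z^2w_2$ for fixed vectors $w_1,w_2$. Hence $p(\zeta(t))=z^mq(z)$ for a polynomial $q$ of degree at most $m$, and

$$|q(z)-z^{-m}|\le1-\mu_0^m\le2\pi m\gamma u_+,\qquad1\le z\le1+h.$$

Take the finite difference of order $m+1$ at $z=1$, with step $h/(m+1)$. It annihilates $q$. The $(m+1)$-th derivative of $z^{-m}$ has modulus at least $2^{-2m-1}$ on $[1,2]$. The mean value theorem for finite differences therefore gives

$$2^{-2m-1}\Big(\frac h{m+1}\Big)^{m+1}\le2^{m+1}\cdot2\pi m\gamma u_+.$$

So $\eta<K\varrho^{1/(m+1)}$ for some $K$ depending only on $U$ and $m$. This proves Theorem 3 for $n=2$. $\square$

### 6.2 Three or more states

In the plane, a norm with a continuous group of symmetries is Euclidean in suitable coordinates. In three dimensions the cylinder norm

$$V(x)=\max\Big\{\sqrt{x_1^2+x_2^2},\,|x_3|\Big\}$$

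has such symmetries and also has flat faces. We use fast rotations, whose angles are very sensitive to the frequency, to sweep out one face. For $m=2$, the resulting gap is the factor $\sqrt2$ familiar from the CHSH inequality [13].

Let $r=e_1+e_3$ and $\Pi=\operatorname{diag}(1,0,1)$. Let $J$ and $J_r$ generate unit-speed rotations about the axes $e_3$ and $r$. Use six arcs, and set $A_0=-\gamma I+kN_j$ on $I_j$, where

$$(N_1,\dots,N_6)=(\Pi-I,\ J_r,\ re_3^\top-I,\ J,\ \Pi-I,\ J).$$

Fix $\gamma>0$, depending only on $U$ and $m$, so small that

$$\mu_0^m(1+2^{2-m})>1.\tag{19}$$

Set $k=\gamma u_-/(6u_+\varrho)$. Then $k\to\infty$ as $\varrho\to0$, and $M\le3ku_+$ once $k\ge\gamma$.

*Stability.* Both $\Pi$ and $re_3^\top$ are projections, and any projection $E$ satisfies $e^{t(E-I)}=E+e^{-t}(I-E)$. Put $t_j=k\int_{I_j}u$. Uniformly over all profiles in $U$,

$$\Phi_u(2\pi,0)=\mu\big(y\,l^\top+O(e^{-k\pi u_-/3})\big),\tag{20}$$

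where

$$y=e^{t_6J}\,\Pi\,e^{t_4J}r=(\cos t_4\cos t_6,\ \cos t_4\sin t_6,\ 1)^\top,$$

$$l^\top=e_3^\top e^{t_2J_r}\Pi=\Big(\frac{1-\cos t_2}2,\ 0,\ \frac{1+\cos t_2}2\Big).$$

We have $V(y)=1$ and $|l^\top x|\le V(x)$, so $\|y\,l^\top\|_V\le1$. For large $k$, it follows that $\lambda(U)\le-\gamma u_-/2\le-\varrho M$.

*Absence of certificates.* Suppose that $\eta\ge5\pi/k$, which is a condition of the form $\eta\ge K\varrho$. The test profiles then realize all values of $t_2,t_4,t_6$ modulo $2\pi$, independently. In (20), we can therefore choose $l\in\{e_1,e_3\}$ and any $y$ in the disc

$$\mathbb D=\{y:\ y_1^2+y_2^2\le1,\ y_3=1\}.$$

Assume that certificates exist along a sequence $k\to\infty$, with arbitrary centers $u_0$ and widths $\eta\ge5\pi/k$. Normalize the forms in (18) to have maximum $1$ on the unit sphere. A subsequence converges to a nonzero, nonnegative form $p$ of degree $m$. By (20),

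$$p(x)\ge\mu_0^m\max\{x_1^m,x_3^m\}\,p(y)\qquad(x\in\mathbb R^3,\ y\in\mathbb D).$$

The cone over $\mathbb D$ has nonempty interior, so $p$ does not vanish identically on $\mathbb D$. Rescale it so that $\max_{\mathbb D}p=1$.

The polynomial $s\mapsto p(s,0,1)$ now takes values in $[\mu_0^m,1]$ on $[-1,1]$. Its coefficient of $s^m$ is $p(e_1)\ge\mu_0^m$. By Chebyshev's theorem, a monic polynomial of degree $m$ has supremum norm at least $2^{1-m}$ on $[-1,1]$. Subtracting the constant $(1+\mu_0^m)/2$ from our polynomial therefore gives

$$\tfrac12(1-\mu_0^m)\ge2^{1-m}\mu_0^m,$$

which contradicts (19). Hence no such certificate exists when $k$ is large enough.

For $n>3$, append the equations $\dot x_j=-\gamma x_j$ for $j>3$. The bounds on $M$ and $\lambda(U)$ are unchanged, and any certificate would restrict to one for the first three states. This completes the proof of Theorem 3. $\square$

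### 6.3 The certified fraction

The guarantees and the examples match in every dimension.

**Corollary 1.** *For fixed $U$ and $n$, as $\varrho\to0$,*

$$c_1(\varrho)=1,\qquad c_2(\varrho)=\Theta(\varrho^{1/3}),\qquad c_n(\varrho)=\Theta(\varrho)\quad(n\ge3).$$

**Proof.** By Theorem 2, the LMIs certify $U$ when $n=1$. They certify $U_c$ when $n=2$ and $C_2c^3<\varrho$, and when $n\ge3$ and $C_nc<\varrho$. For the upper bounds, apply Theorem 3 with $m=2$, $u_0=(u_++u_-)/2$ and $\eta=c(u_+-u_-)/2$. $\square$

**Remark 2.** A quadratic certificate gives the certificate $(x^\top Px)^{m/2}$ of degree $m$. For $n\ge3$, the order $\varrho$ is therefore exact for every fixed even degree. For $n=2$ and $m\ge4$, we have only shown that the order lies between $\varrho^{1/3}$ and $\varrho^{1/(m+1)}$.

**Remark 3.** The measure $\epsilon(t)$ of [1, Theorem 5] is the largest relative frequency variation over one turn. Every profile in $\mathscr U(u_0,\eta)$ satisfies $\epsilon(t)\le2\eta/u_-$. The obstructions to quadratic certificates thus already occur for smooth profiles with $\epsilon(t)=O(\varrho^{1/3})$ when $n=2$, and with $\epsilon(t)=O(\varrho)$ when $n\ge3$.

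## Conclusion

The two-vertex harmonic LMIs characterize stability of all systems (1) only in dimension one. With two states, the fraction of a stable frequency interval that they always certify is of order the cube root of the relative decay rate. With three or more states it is of order the rate itself, and neither frequency dependence nor a higher fixed polynomial degree improves this order. Whether forms of degree $m\ge4$ attain the exponent $1/(m+1)$ in the plane remains open.

## Appendix: Proof of Proposition 1

*Construction of the norms.* Define

$$V_\phi(x)=\sup_{u,\ t\ge\phi}e^{-\lambda(t-\phi)}|\Phi_u(t,\phi)x|.$$

Since $\lambda>\lambda(U)$, this is a periodic family of norms with $|x|\le V_\phi(x)\le C|x|$, where $C$ may depend on the system and on $\lambda$. Concatenating profiles gives, for $t\ge\phi$,

$$V_\phi(x)=\sup_u\max\Big\{\sup_{\phi\le s\le t}e^{-\lambda(s-\phi)}|\Phi_u(s,\phi)x|,\ \ e^{-\lambda(t-\phi)}V_t(\Phi_u(t,\phi)x)\Big\}.\tag{21}$$

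For $t-\phi\le1$, all transition matrices in (21) are $I+O(t-\phi)$. Hence $V_\phi(x)=V_t(x)+O((t-\phi)|x|)$, and $F$ is locally Lipschitz.

Equation (21) also gives $F_t(\Phi_u(t,\phi)x)\le e^{2\lambda(t-\phi)}F_\phi(x)$. Let $\phi$ be a Lebesgue point of $A$ and $B$, and let $F$ be differentiable at $(\phi,x)$. By Rademacher's theorem, almost every $(\phi,x)$ is of this kind. Differentiating at $t=\phi$ for the two constant profiles $u_\pm$ yields (4).

*The mean of $\beta$.* For a norm $V$ with $F=V^2$, set

$$Z=\int_{\mathbb R^n}e^{-F}dx,\qquad\nu(V,B)=\frac1Z\int_{\mathbb R^n}|\nabla F\cdot Bx|\,e^{-F}dx.$$

Integration by parts gives $\int(\nabla F\cdot Ax)e^{-F}dx=Z\operatorname{tr}A$ and $\int2Fe^{-F}dx=nZ$. Thus (4) implies

$$(\log Z)'\ge\operatorname{tr}A+\nu(V_\phi,B)-n\lambda\quad\text{a.e.}$$

Averaging over a period gives $\langle\nu(V_\phi,B)\rangle\le n\lambda-\langle\operatorname{tr}A\rangle\le3nM$. Since $\operatorname{spr}(B)\le M$, it remains to prove that all pairs $(V,B)$ satisfy

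$$\|B\|_V\le K_n'\big(\operatorname{spr}(B)+\nu(V,B)\big),\tag{22}$$

with $K_n'$ depending only on $n$.

Both sides of (22) are homogeneous in $B$ and invariant under linear changes of coordinates. By John's theorem, we may assume that $|x|\le V(x)\le\sqrt n\,|x|$ and $\|B\|_V=1$. These pairs form a compact set for locally uniform convergence of the norms. The function $\operatorname{spr}(B)+\nu(V,B)$ is continuous on this set, because the gradients of converging norms converge boundedly almost everywhere.

Suppose that this function vanished at some pair. Then $\nabla F\cdot Bx=0$ almost everywhere, so $e^{tB}$ preserves $V$ for all real $t$. Also $B$ is nilpotent. A nilpotent matrix with bounded exponential is zero, which contradicts $\|B\|_V=1$. The function therefore has a positive minimum, and (22) follows. $\square$
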